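# Rigid-Body Filtering: Upper and Conditional Lower Bounds on the Cost of Frictionless Contact Between Many Elastic Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contact solvers gain efficiency by treating the interface separately from the bulk, since a surface carries far fewer unknowns than a volume. We study how far this principle goes for the whole optimization problem and for many bodies. Consider linearized frictionless contact between $N$ well-shaped linear elastic bodies of comparable size in three dimensions, on quasi-uniform meshes with $n$ unknowns. We assume that the constraints are local, that they lie on surface-like interfaces, and that the interfaces on each body can be separated by stable cutoffs. Bodies may float, their stiffnesses may differ widely, and no inf-sup or nondegeneracy condition is imposed.

We prove that a randomized interior-point (IP) method reaches accuracy $\varepsilon$ in energy and feasibility with $\tilde O(n+N^{11/6})$ exact arithmetic operations. The notation hides powers of the logarithms of $n$, $1/\varepsilon$, and a bound on the data and the solution. We also prove that any bound $\tilde O(n+N^\theta)$ transfers its exponent to all linear programs on three-dimensional lattices, for which $11/6$ is the best exponent known to us. A nearly linear contact solver would solve every bounded linear program in $\tilde O(\mathrm{nnz}^{3/2})$ operations. For the IP-Newton linear systems we obtain an equivalence: up to nearly linear work, they are as hard as general positive definite lattice systems of size $N$, and no harder.

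## 1. Introduction

Implicit simulation of contact requires the minimization of an elastic energy subject to nonpenetration inequalities. An IP method replaces this problem by a sequence of linear systems with matrices $A=K+J^\top DJ$. Here $K$ is the stiffness matrix, $J$ is the Jacobian of the gap, and $D$ is diagonal and increasingly ill-conditioned.

Petrides et al. [1] precondition these systems by algebraic multigrid with filtering (AMGF), which adds a direct solve on the $n_c$ contact unknowns to a multigrid cycle. For a few bodies $n_c\approx n^{2/3}$, so the factorization cost $O(n_c^{3/2})$ is linear in $n$. Their aim is a fully scalable method, and their formulation allows any number $N$ of bodies. Their analysis, however, concerns one linear system and does not bound the number of IP steps. The surface-to-volume argument also fails as $N$ grows, because the interfaces then fill space. This paper asks what the whole problem costs as a function of both $n$ and $N$.

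Several partial answers are known. Schöberl [2] obtained optimal complexity for Signorini-type problems on a fixed geometry by confining the nonlinear iteration to the boundary. Multigrid methods for obstacle problems are surveyed in [3]. FETI methods [4] use rigid motions as a coarse space and have bounded iteration counts at a fixed residual tolerance. Faster algorithms exist for bound constraints with graph Laplacians or M-matrices [5, 6], a structure that elastic assemblies lack. The best general high-accuracy bound we know comes from the linear programming algorithm of Dong, Goranci, Li, Sachdeva, and Ye [7], which gives $\tilde O(n^{11/6})$ on a three-dimensional mesh.

We show that the subspace responsible for superlinear cost is the $6N$-dimensional space of rigid motions. We work with well-shaped bodies, quasi-uniform meshes, and local constraints on separated, surface-like interfaces (Assumptions 2.1–2.3). There are three results.

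- The contact problem can be solved in $\tilde O(n+N^{11/6})$ operations (Theorem 6.1). This is nearly linear whenever $N\le n^{6/11}$. Only $\tilde O(\sqrt N)$ global Newton steps are taken, each with a matrix of order $6N$.
- Any improvement of the exponent $11/6$ carries over to all linear programs on three-dimensional lattices (Theorem 4.2). This holds already for one isotropic material and finitely many shapes.
- The systems with matrix $A$ have a preconditioner whose condition number is $O(\log^4(1/h))$ for every $D$, where $h$ is the mesh size, and whose only global solve has order $6N$. These systems are computationally equivalent to general lattice systems of size $N$ (Theorem 6.2).

The proofs use several existing ideas. The splitting of the displacement combines multilevel frames [8], auxiliary spaces [9], and cutoffs from substructuring [10]. The IP method uses Gibbs densities as in the entropic barrier [11], with the potential function and lazy updates of robust IP methods [12, 13, 14]. That sums of low-dimensional convex functions can be minimized with nearly linearly many oracle calls was proved by another method in [15]; we also need a small running time. The hardness result follows the spirit of the completeness theorems for trusses [16] and two-commodity flows [17].

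Section 2 states the problem and the assumptions. Section 3 develops the IP method for the rigid motions. Section 4 constructs assemblies that solve linear programs. Section 5 introduces rigid-body filtering and estimates its convergence. Section 6 counts operations, and Section 7 summarizes the results and their limits.

## 2. Contact problem formulation and constraints

### 2.1. Finite element formulation

Let $\Omega_1,\dots,\Omega_N\subset\mathbb R^3$ be disjoint elastic bodies. We consider

$$
\min_{u\in\mathbb R^n}\ \mathcal E(u):=\tfrac12u^\top Ku-f^\top u
\qquad\text{s.t.}\qquad Ju+g\ge0. \tag{2.1}
$$

The matrix $K$ is block diagonal, with one traction-free stiffness matrix per body. Supports and rigid obstacles are rows of $J$, and a Dirichlet condition is a pair of inequalities.

Throughout, $\beta\ge2$ is a fixed integer, and $C$ denotes constants that depend only on $\beta$. We write $|\cdot|$ for the Euclidean norm, $\|v\|_K^2=v^\top Kv$, and $\|v\|_1$ for the $H^1$ norm on a body. Lengths are scaled so that the bodies have size about one.

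**Assumption 2.1 (bodies).** Each $\Omega_k$ has diameter at most $\beta$ and volume at least $1/\beta$. It has an extension operator $H^1(\Omega_k)\to H^1(\mathbb R^3)$ of norm at most $\beta$ and satisfies Korn's inequality
$$\min_{r\ \rm rigid}\|v-r\|_1\le\beta\|\epsilon(v)\|_{L^2}.$$
Its elasticity tensor is measurable, with eigenvalues in $[E_k,\beta E_k]$ for some $E_k>0$. It carries lowest-order Lagrange elements on a mesh of size $h\le1/2$, shape-regular and quasi-uniform with constant $\beta$.

Thus $n$ is comparable to $Nh^{-3}$. We set $\ell=\lceil\log_2(1/h)\rceil$.

### 2.2. Contact constraints

The rows of $J$ are partitioned into groups $e$, called *interfaces*. Let $J_e$ be the rows of $e$, and let $\Gamma_e\subset\mathbb R^3$ be the set of nodes they involve.

**Assumption 2.2 (local constraints on surfaces).**

1. Each interface involves at most $\beta$ bodies, and $\operatorname{diam}\Gamma_e\le\beta$. Each body belongs to at least one and at most $\beta$ interfaces.
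2. The nodes of a row lie within distance $\beta h$ of each other. Each node occurs in at most $\beta$ rows.
3. A map $\pi_e:\Gamma_e\to\mathbb R^2$ is given with $|\pi_e(x)-\pi_e(y)|\le\beta(|x-y|+h)$. The preimage of any disc of radius $r\ge h$ can be covered by $\beta$ balls of radius $r$.

A linear projection satisfies the third condition if the nodes lie within $O(h)$ of a Lipschitz graph or of boundedly many planar faces. Nothing is assumed about the rank of $J$. Mortar, node-on-segment, and overconstrained two-pass discretizations are all allowed.

**Assumption 2.3 (separated interfaces).** For each body $k$ of an interface $e$, a diagonal matrix $\Theta_{k,e}$ on the unknowns of that body is given. It equals one on the unknowns that occur in $e$, equals zero on those that occur in other interfaces, and satisfies $\|\Theta_{k,e}v\|_1\le\beta\ell\|v\|_1$.

Lipschitz cutoffs give this property when the interfaces on a body are a fixed distance apart. The face cutoffs of [10, Section 4.6] give it when the interfaces use nodes interior to distinct faces of a box. For a bounded number of bodies, all rows may be put in one interface, subject to Assumption 2.2, and then $\Theta_{k,e}=I$.

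### 2.3. Accuracy and cost model

We are given $R\ge2$ such that $R^{-1}\le E_k\le R$, the entries of $J,g,f$ are bounded by $R$, and (2.1) has a minimizer $u^\star$ with $|u^\star|\le R$. For $0<\varepsilon<1$, an *$\varepsilon$-solution* is a vector $u$ with

$$
Ju+g\ge-\varepsilon\quad\text{componentwise},\qquad \mathcal E(u)\le\mathcal E(u^\star)+\varepsilon .
$$

Let $\Lambda=nR/\varepsilon$. A quantity is *polynomially bounded* if it is at most $\Lambda^C$. A *polynomially small* tolerance is $\Lambda^{-C}$ with $C$ large enough. The symbol $\tilde O$ hides a factor $\log^C\Lambda$.

We count exact operations on real numbers, including elementary functions and uniform random draws. Randomized algorithms may fail with polynomially small probability. We use that square matrices of order $s$ can be multiplied and inverted in $O(s^{5/2})$ operations [18].

## 3. Interior-point method for the rigid motions

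Section 5 reduces (2.1) to problems of the form

$$
\min_{\rho\in\mathbb R^{6N}}\ F(\rho):=\sum_e\Phi_e(B_e\rho)
\qquad\text{s.t.}\qquad |B_e\rho|\le R_0\ \text{ for all }e. \tag{3.1}
$$

The matrix $B_e$ selects the rigid motions of the bodies in $e$, which have at most $6\beta$ coordinates. Each $\Phi_e$ is convex. Both $R_0\ge1$ and the values of $\Phi_e$ on its ball are polynomially bounded. There are at most $N':=\beta N$ terms.

A logarithmic barrier for the original inequalities would have a parameter that grows with the mesh. We instead attach to each interface a force $y_e$ and the log-concave probability density

$$
p_e(x)\ \propto\ \exp\big(y_e^\top x-t\,\Phi_e(x)\big),\qquad |x|\le R_0 .
$$

Here $1/t$ is the barrier parameter. Let $\mu_e$ and $H_e$ be the mean and covariance of $p_e$. The method maintains equilibrium and centrality,

$$
\sum_eB_e^\top y_e=0,\qquad \gamma_e:=\big|H_e^{-1/2}(B_e\rho-\mu_e)\big|\le\gamma_0, \tag{3.2}
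$$

where $\gamma_0\le1/9$ is a small constant depending only on $\beta$. Put

$$
\lambda=\gamma_0^{-1}\log(2N'^4),\qquad \delta=\gamma_0^2/\lambda,\qquad \eta=\delta/\sqrt{N'} .
$$

The method stores approximations $\bar\mu_e,\bar H_e$. We call them *$\delta$-accurate* if
$$|H_e^{-1/2}(\bar\mu_e-\mu_e)|\le\delta,\qquad \|H_e^{-1/2}\bar H_eH_e^{-1/2}-I\|\le\delta .$$

**Algorithm 3.1.** Start with $\rho=0$, $y=0$, a polynomially small $t$, and the mean and covariance of the uniform distribution on each ball. For $i=1,\dots,i_{\max}$:

1. Set $\bar r_e=B_e\rho-\bar\mu_e$, $\bar w_e=\exp(\lambda|\bar H_e^{-1/2}\bar r_e|)$, and $a_e=\bar w_e/|\bar w|$.
2. Solve the Newton system
$$
B_e\hat\rho-\bar H_e\hat y_e=-\lambda^{-1}a_e\bar r_e,\qquad \sum_eB_e^\top\hat y_e=0. \tag{3.3}
$$
3. Update $\rho\leftarrow\rho+\hat\rho$, $y\leftarrow(1+\eta)y+\hat y$, and $t\leftarrow(1+\eta)t$. Record $\bar d_e=|\bar H_e^{1/2}\hat y_e|+\eta$.
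4. Refresh the pair $\bar\mu_e,\bar H_e$ if, for some $j$ with $2^j\mid i$, the last $2^j$ recorded values of $\bar d_e$ sum to more than $\delta':=\delta/(C_2\log_2(2i_{\max}))$. Here $C_2$ is a large constant.

Eliminating $\hat y$ from (3.3) leaves a system with the positive definite matrix

$$
S=\sum_eB_e^\top\bar H_e^{-1}B_e\in\mathbb R^{6N\times6N}. \tag{3.4}
$$

**Theorem 3.2 (steps and evaluations).** With $i_{\max}=\tilde O(\sqrt N)$, Algorithm 3.1 solves (3.1) to a polynomially small error in $F$. It uses $\tilde O(N)$ evaluations of individual functions $\Phi_e$, each to a polynomially small error. If $2^j$ is the largest power of two dividing $i$, the number of refreshes in step $i$ is

$$
\nu_i=\tilde O\big(\min\{4^j,N\}\big). \tag{3.5}
$$

The proof uses three lemmas. We recall from [19, Theorem 5.14] that a log-concave density $p$ with mean zero and identity covariance, in dimension at most $6\beta$, satisfies

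$$
p\le C\ \text{ everywhere},\qquad p(z)\ge1/C\ \text{ for }|z|\le1/9. \tag{3.6}
$$

If $p(z)\ge p(0)/2$, then $p$ is bounded below on the convex hull of $z$ and that ball, so $|z|\le C$. Log-concavity along rays therefore gives

$$
p(z)\le C\exp(-|z|/C). \tag{3.7}
$$

**Lemma 3.3 (perturbation).** For such a density, and for $|v|$ and $\eta\ge0$ below a small constant, the density proportional to $p^{1+\eta}\exp(v^\top z)$ has mean $v+O(|v|^2+\eta)$ and covariance $I+O(|v|+\eta)$.

*Proof.* Since $p\le C$, we have $|p^{1+\eta}-p|\le C\eta\sqrt p$. Also
$$|\exp(v^\top z)-1-v^\top z|\le|v|^2|z|^2\exp(|v||z|).$$
Integrate these bounds using (3.7). The unnormalized moments of order zero, one, and two are $1+O(|v|^2+\eta)$, $v+O(|v|^2+\eta)$, and $I+O(|v|+\eta)$. ∎

**Lemma 3.4 (centrality).** Let $w_e=\exp(\lambda\gamma_e)$ and $\Psi=\sum_ew_e$. If $\Psi\le2N'^4$ and all stored pairs are $\delta$-accurate before a step, then $\Psi\le2N'^4$ after it.

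*Proof.* The constants in this proof do not depend on $\gamma_0$. The hypothesis gives $\gamma_e\le\gamma_0$. The number $|\bar H_e^{-1/2}\bar r_e|$ differs from $\gamma_e$ by at most $3\delta$. Since $3\lambda\delta\le1/4$, it follows that $a_e\ge w_e/(2|w|)$.

Multiply the first equation of (3.3) by $\hat y_e^\top$ and sum over $e$. The terms containing $\hat\rho$ cancel, and Cauchy–Schwarz yields

$$
\Big(\sum_e|\bar H_e^{1/2}\hat y_e|^2\Big)^{1/2}\le2\gamma_0/\lambda . \tag{3.8}
$$

Hence the vector with entries $d_e=|H_e^{1/2}\hat y_e|$ satisfies $|d|\le3\gamma_0/\lambda$.

The new density is proportional to $p_e^{1+\eta}\exp(\hat y_e^\top x)$. By Lemma 3.3 and (3.3), the residual $r_e=B_e\rho-\mu_e$ becomes

$$
r_e-\lambda^{-1}a_e\bar r_e+(\bar H_e-H_e)\hat y_e+H_e^{1/2}\,O(d_e^2+\eta).
$$

The norm in which it is measured changes by a factor $1+O(d_e+\eta)$. Therefore

$$
\lambda\gamma_e^+\le\lambda\gamma_e-a_e\gamma_e+b_e,\qquad b_e=a_e\delta+C\lambda(\gamma_0d_e+\eta),
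$$

and $|b|\le C_1\gamma_0^2$ for a constant $C_1$. Choose $\gamma_0\le1/(32C_1)$. Since $\exp(b-s)\le1-s/2+2b$ for $b,s\in[0,1]$,

$$
\Psi^+-\Psi\le-\tfrac12\sum_ew_ea_e\gamma_e+\tfrac1{16}\gamma_0|w| . \tag{3.9}
$$

If $\Psi\le N'^4$, this gives $\Psi^+\le2N'^4$.

Otherwise $|w|^2\ge N'^7$. The indices with $\gamma_e\le\gamma_0/2$ contribute at most $2N'^5\le|w|^2/2$ to $|w|^2$. The remaining indices give $\sum_ew_ea_e\gamma_e\ge\gamma_0|w|/8$, so (3.9) shows that $\Psi^+\le\Psi$. ∎

**Lemma 3.5 (refreshes).** Suppose the hypotheses of Lemma 3.4 have held in all steps so far. Then each refresh can be made with $\tilde O(1)$ evaluations of $\Phi_e$, all stored pairs are $\delta$-accurate after the step, and (3.5) holds.

*Proof.* By (3.8) and Lemma 3.3, the stored pair is still accurate to a small constant when a refresh is requested. In the coordinates $z=\bar H_e^{-1/2}(x-\bar\mu_e)$, the density thus satisfies (3.7). Restricting it to a cube of side $C\log(1/\delta)$ changes its moments of order at most two by a small multiple of $\delta$.

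The moment integrands on this cube are bounded. By Hoeffding's inequality, $\tilde O(1)$ uniform samples estimate their integrals to the same accuracy. The unknown normalizing constant cancels in the ratios of moments, and polynomially small errors in $\Phi_e$ give negligible relative errors in the density. We obtain a $\delta/4$-accurate pair.

Now consider a pair that is not refreshed. The steps since it was last computed split into at most $2\log_2(2i_{\max})$ dyadic intervals, none of which triggered a refresh. The sum of $\bar d_e$ over these steps is at most $2\delta/C_2$. By Lemma 3.3, the mean and covariance have drifted by $O(\delta/C_2)$ in the local norm. For large $C_2$ the pair is still $\delta$-accurate.

Finally, (3.8) gives $|\bar d|\le1$ in each step. A sum of $2^j$ such vectors has at most $4^j/\delta'^2$ entries above $\delta'$. This proves (3.5). ∎

*Proof of Theorem 3.2.* Initially the densities are almost uniform, so the stored pairs are $\delta/4$-accurate and $\Psi\le2N'$. Lemmas 3.4 and 3.5 then give (3.2) at every step by induction.

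By (3.6), the point $B_e\rho$ lies in the ball, and $p_e(x)\le Cp_e(B_e\rho)$ for every $x$. Take $x=B_e\rho^\star$ for a minimizer $\rho^\star$, take logarithms, and sum over $e$. The forces cancel by (3.2), leaving
$$F(\rho)-F(\rho^\star)\le CN/t.$$
Thus $O(\eta^{-1}\log\Lambda)=\tilde O(\sqrt N)$ steps suffice. At most $i_{\max}2^{-j}$ step numbers are divisible by $2^j$, so (3.5) gives

$$
\sum_i\nu_i=\tilde O(N),\qquad \sum_i\sqrt{\nu_i}=\tilde O(\sqrt N). \tag{3.10}
$$

The first sum bounds the number of evaluations. ∎

## 4. Model problem: assemblies that solve linear programs

We next show that the rigid motions can carry an arbitrary linear program.

**Definition 4.1 (lattice problems).** A *bounded program* is a feasible linear program
$$\min\{q^\top x:\ Gx\le b,\ |x|_\infty\le R\}$$
with entries bounded by $R$. An $\varepsilon$-solution satisfies the constraints up to $\varepsilon$ and exceeds the optimal value by at most $\varepsilon$.

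It is a *lattice program* in dimension $d$, with $L$ sites and density $p$, if its variables and rows are assigned to $L$ points of $\mathbb Z^d$, at most $p$ to each point, and every row involves only variables within distance $p$.

A *lattice system* is a symmetric system $Gx=b$ with the same structure, with $|b|\le R$ and eigenvalues in $[R^{-1},R]$. It is to be solved with error at most $\varepsilon$.

For lattice problems, $\tilde O$ hides powers of $p$ and $\log(LR/\varepsilon)$, and polynomial bounds refer to $pLR/\varepsilon$. For a general bounded program, $\mathrm{nnz}$ counts the nonzeros, rows, and variables.

**Theorem 4.2 (hardness).** There is an absolute constant $\beta$ for which the following holds. Let $\theta\ge1$, and suppose that $\varepsilon$-solutions of (2.1) under Assumptions 2.1–2.3 can be computed in $\tilde O(n+N^\theta)$ operations. Then:

1. three-dimensional lattice programs can be solved in $\tilde O(L^\theta)$ operations;
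2. all bounded programs can be solved in $\tilde O(\mathrm{nnz}^{3\theta/2})$ operations.

It suffices that the contact solver handle one homogeneous isotropic material, a fixed finite list of polyhedral shapes, and mortar constraints on flat faces.

The proof has an algebraic part and a mechanical part. An *averaging program* is a feasible linear program whose only constraints are

$$
x_a+x_b=2x_m,\qquad x_i\in[l_i,r_i]\subset[-1,1]. \tag{4.1}
$$

The case $a=b$ is allowed, and it copies a variable.

**Lemma 4.3 (normal form).** The following reductions hold with polynomially smaller tolerances. Each takes time nearly linear in its output, whose density is an absolute constant.

1. A lattice program in dimension $d\in\{2,3\}$ reduces to an averaging program on $\tilde O(L)$ sites of $\mathbb Z^d$.
2. A bounded program reduces to an averaging program on $\tilde O(\mathrm{nnz}^{3/2})$ sites of $\mathbb Z^3$.
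3. A three-dimensional lattice system reduces to averaging equations on $\tilde O(L)$ sites, with some variables pinned to constants and the others free. This system is consistent and has a polynomially bounded left inverse.

*Proof. Arithmetic.* Scale so that $|x|_\infty\le1$ and $|G_{ij}|<1$. Truncate the coefficients to logarithmically many binary digits. Relax each right-hand side by the largest possible truncation error, so that the feasible set only grows.

The constant zero is a variable with interval $[0,0]$. The equation $x+x'=2\cdot0$ produces $-x$. A product of $x$ with a binary fraction is built digit by digit, starting from the last, by steps $x'\mapsto(x'+x)/2$ or $x'\mapsto(x'+0)/2$. A binary tree of averages then produces each row of $Gx$, divided by a power of two. The inequality of that row becomes the interval of the last variable.

Replace each variable by a chain of copies, so that the incidence graph of variables and equations has degree at most three. Averages and copies do not amplify errors, and negation is applied only to inputs. Violations of the equations therefore grow by at most a polynomial factor.

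*Layout for part 1.* Merge sites so that edges of the incidence graph join equal or neighboring sites. Each site then holds at most $s=\tilde O(1)$ vertices, which we label $0,\dots,s-1$. Move the vertex with label $a$ at site $z$ to $sz+(a,\dots,a)$. Route each edge by changing one coordinate at a time, and place a chain of copies along the route.

If a route passes through a given point, one of its ends comes from a nearby site and has a label congruent modulo $s$ to a coordinate of that point. Hence only boundedly many routes pass through any point.

*Layout for part 2.* We use the construction of Kolmogorov and Barzdin [20]. Place the $V=\tilde O(\mathrm{nnz})$ vertices on a horizontal square grid. Route each edge upward from its tail, along the first axis, along the second axis, and down to its head. Two edges must use different heights if their tails share the second coordinate or their heads share the first. Greedy coloring needs $O(\sqrt V)$ heights. The layout has volume $O(V^{3/2})$ and bounded density.

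*Part 3.* Truncate $G$ as above. The result still has a polynomially bounded inverse and almost the same solution. Pin the last variable of each row to the scaled right-hand side, pin the zeros, and drop all other intervals. ∎

**Lemma 4.4 (assembly).** Consider constraints (4.1) on $L$ sites of $\mathbb Z^3$ with absolute density, where some variables may have no interval. There is an assembly of the kind described in Theorem 4.2, satisfying Assumptions 2.1–2.3 with $n,N=O(L)$. Its constraints consist of *joint rows* $J_0u\ge0$ and of *stop rows* for each interval. There is also a linear map $X$ from displacements to variables, such that:

1. If $x$ satisfies the averaging equations, some $u$ has $Ku=0$, $J_0u=0$, and $X(u)=x$. Its stop rows have the values $x_i-l_i$ and $r_i-x_i$.
2. For any $u$, let $\zeta=\|u\|_K+|(J_0u)_-|$ and $x=X(u)$. Then the averaging equations hold up to $C\zeta$, the stop rows differ from $x_i-l_i$ and $r_i-x_i$ by at most $C\zeta$, and $|u|\le C(|x|+\zeta)$. All errors are in the Euclidean norm.

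*Proof. Joints.* A joint with unit normal $\mathbf n$ consists of a box-shaped tongue held between the two parallel plates of a fork. The fork is part of another body or is a rigid obstacle. On the two faces of the tongue normal to $\mathbf n$, the mortar constraints are

$$
\frac{\int\varphi\,\mathbf n\cdot(u_{\rm tongue}-u_{\rm fork})}{\int\varphi}\ \ge\ l
\qquad\text{and}\qquad
\frac{\int\varphi\,\mathbf n\cdot(u_{\rm tongue}-u_{\rm fork})}{\int\varphi}\ \le\ r, \tag{4.2}
$$

respectively. Here $\varphi$ runs through the nodal functions of the face. A joint has $l=r=0$. A *stop* is the same device with a rigid fork, normal $(0,0,1)$, and general $l,r$. A negative gap represents a prescribed indentation.

*Bodies.* Each variable is a body called a *slider*. It has two joints with rigid forks, with normals $(1,0,0)$ and $(0,1,0)$, and a stop for its interval if it has one. Let $X_i(u)$ be its mean vertical displacement.

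Each equation $x_a+x_b=2x_m$ is a body called a *wedge*. It is joined to sliders $a$, $m$, and $b$ with normals proportional to $(-1,0,1)$, $(0,0,1)$, and $(1,0,1)$. It also has a joint with a rigid fork, with normal $(0,1,0)$.

*Geometry.* Consider the periodic multigraph that contains all vertices and edges permitted by the density. Its quotient by $\mathbb Z^3$ is finite. By general position in the three-dimensional torus, it has a periodic drawing with polygonal arcs that meet only at common endpoints.

Keep the vertices and arcs that are used, and thicken them into polyhedra. Cut each thickened arc and insert its joint. Attach the remaining tongues by short stubs. Only finitely many shapes occur up to translation, and we fix one mesh for each. Distinct joints and stops use distinct nodes. Taking each as an interface gives Assumptions 2.1–2.3 with an absolute $\beta$.

*Part 1.* Translate slider $i$ by $(0,0,x_i)$. Translate the wedge of $x_a+x_b=2x_m$ by $((x_b-x_a)/2,\,0,\,x_m)$.

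*Part 2.* By Korn's inequality, $u$ differs on each body from a rigid motion by $O(\zeta)$. At a joint, the normal component of the relative rigid motion is an affine function $w$. It is constant in the direction $\mathbf n$, so it is the same on both faces.

Every nonnegative affine function $\chi$ on a face is a nonnegative combination of nodal functions. The two inequalities (4.2) therefore give $|\int\chi w|\le C\zeta\int\chi$, which implies $w=O(\zeta)$ on the face. Thus the relative normal translation, and the relative rotation about axes orthogonal to $\mathbf n$, are $O(\zeta)$.

It follows that each slider is within $O(\zeta)$ of the translation $(0,0,x_i)$. Each wedge is then within $O(\zeta)$ of a translation $(t_1,0,t_3)$ with
$$t_3-t_1=x_a+O(\zeta),\qquad t_3=x_m+O(\zeta),\qquad t_3+t_1=x_b+O(\zeta).$$
Each estimate uses only the part of $\zeta$ on boundedly many neighboring bodies. Summing squares proves the claims. ∎

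*Proof of Theorem 4.2.* By Lemma 4.3, it suffices to solve an averaging program on $L$ sites with cost vector $|q|\le1$. Let $\mathrm{opt}$ be its optimal value. Load its assembly so that

$$
\mathcal E(u)=\tfrac12\|u\|_K^2+\tau\,q^\top X(u),\qquad 0<\tau<1 .
$$

By Lemma 4.4, the assembly is feasible, and feasible displacements satisfy $|u|\le C(\sqrt L+\|u\|_K)$. A minimizer of polynomially bounded norm therefore exists. Its energy is at most $\tau\cdot\mathrm{opt}$.

For a $\tau^2$-solution $u$ we obtain
$$q^\top X(u)\le\mathrm{opt}+\tau,\qquad \|u\|_K^2\le C\tau(\sqrt L+\|u\|_K).$$
The second inequality gives $\zeta\le C\sqrt{\tau L}$. For polynomially small $\tau$, the vector $X(u)$ solves the averaging program to the required tolerance. ∎

## 5. Rigid-body filtering

We now split a displacement into rigid motions and deformations, so that each deformation variable affects at most one interface.

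On body $k$, let $Y_k$ be the matrix with the following columns. Level $0$ consists of the nodal basis functions multiplied by $h^{-1/2}$. For $1\le j\le\ell$, put $h_j=2^jh$. Level $j$ consists of the nonzero nodal interpolants of the trilinear hat functions of the grid $h_j\mathbb Z^3$, multiplied by $h_j^{-1/2}$. Each function is taken in all three coordinate directions. A row of $Y_k$ has $O(\ell)$ nonzeros.

**Definition 5.1 (discrete operators).** Let $Z\in\mathbb R^{n\times6N}$ be block diagonal, with orthonormal columns spanning the rigid motions. Put $\Theta_{k,0}=I-\sum_e\Theta_{k,e}$. For coefficient vectors $c=(c_{k,e})$, where $e$ runs through $0$ and the interfaces of body $k$, define

$$
(Tc)_k=(C_0\ell^3E_k)^{-1/2}\sum_e\Theta_{k,e}Y_kc_{k,e},\qquad P(\rho,c)=Z\rho+Tc .
$$

Here $C_0$ is a large constant. We write $c_e$ for the collection of all $c_{k,e}$ with a given $e$.

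By Assumption 2.3,

$$
J_eP(\rho,c)\ \text{ depends only on }B_e\rho\text{ and }c_e . \tag{5.1}
$$

**Definition 5.2 (preconditioner).** Let $D\ge0$ be diagonal, with $A=K+J^\top DJ$ positive definite. Let $\hat A$ be the matrix of the quadratic form $|c|^2+|D^{1/2}JP(\rho,c)|^2$. Set $M=P\hat A^{-1}P^\top$.

For the optimization problem, take small parameters $\sigma,\sigma'>0$ with $2\sigma\|T\|^2\le1$. Set $K_\sigma=K+\sigma I$ and

$$
V(u)=\frac{|(Ju+g)_-|^2}{2\sigma'},\qquad \mathcal E_\sigma(u)=\tfrac12\|u\|_{K_\sigma}^2-f^\top u+V(u).
$$

**Definition 5.3 (filtering step).** A filtering step replaces $u$ by $u+P\xi$, where $\xi=(\rho,c)$ approximately minimizes

$$
\mathcal M_u(\xi)=(K_\sigma u-f)^\top P\xi+|c|^2+\sigma|\rho|^2+V(u+P\xi)-V(u). \tag{5.2}
$$

**Theorem 5.4 (condition number and contraction).** Under Assumptions 2.1–2.3 there is $\kappa\le C\ell^4$, independent of $N$, $D$, and the $E_k$, such that

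$$
A\preceq M^{-1}\preceq\kappa A .
$$

If (5.2) is minimized with error at most $\varepsilon'$, the new iterate satisfies

$$
\mathcal E_\sigma(u^+)-\min\mathcal E_\sigma\le\Big(1-\frac1{4\kappa}\Big)\big(\mathcal E_\sigma(u)-\min\mathcal E_\sigma\big)+\varepsilon'. \tag{5.3}
$$

Both statements follow from a stable decomposition.

**Lemma 5.5 (stability estimate).** For every $(\rho,c)$ we have $\|P(\rho,c)\|_K\le|c|$. Every $v\in\mathbb R^n$ can be written as $P(\rho,c)$ with $|c|^2\le\kappa\|v\|_K^2$, where $1\le\kappa\le C\ell^4$.

*Proof.* Each column of $Y_k$ has bounded $H^1$ norm, and the supports within a level have bounded overlap. Cauchy–Schwarz over the levels gives $\|Y_ka\|_1^2\le C\ell|a|^2$. The cutoffs add a factor $C\ell^2$. Since $KZ=0$, the first claim holds for large $C_0$.

Conversely, let $w$ be a finite element function on $\Omega_k$, and extend it to $\tilde w\in H^1(\mathbb R^3)$. Let $Q_j\tilde w$ be the trilinear function whose value at each point of $h_j\mathbb Z^3$ is the mean of $\tilde w$ over the surrounding cube of side $h_j$. Poincaré's inequality gives

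$$
\|\tilde w-Q_j\tilde w\|_{L^2}+h_j\|Q_j\tilde w\|_{H^1}\le Ch_j\|w\|_1 .
$$

With $I_h$ denoting nodal interpolation, write

$$
w=(w-I_hQ_1\tilde w)+\sum_{j=1}^{\ell-1}I_h(Q_j-Q_{j+1})\tilde w+I_hQ_\ell\tilde w .
$$

On each element, $|Q_1\tilde w-I_hQ_1\tilde w|\le Ch\max|\nabla Q_1\tilde w|$. An inverse estimate on the Cartesian grid then shows that the first term has $L^2$ norm at most $Ch\|w\|_1$. The trilinear function in the term of level $j$ has $L^2$ norm at most $Ch_j\|w\|_1$, also for $j=\ell$ because $h_\ell\ge1$.

By the $L^2$ stability of hat functions, the coefficients of each level have norm at most $C\|w\|_1$. Hence $w=Y_ka$ with $|a|^2\le C\ell\|w\|_1^2$.

Apply this to $w=v-r$, where $r$ is the rigid motion from Korn's inequality. Take $c_{k,e}=(C_0\ell^3E_k)^{1/2}a$ for every $e$, including $e=0$. The cutoffs sum to the identity, which proves the second claim. ∎

*Proof of Theorem 5.4.* The matrix $\hat A$ is positive definite, since a null vector would have $c=0$ and $AZ\rho=0$. Because $P$ is surjective,

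$$
v^\top M^{-1}v=\min_{P\xi=v}\xi^\top\hat A\xi=|D^{1/2}Jv|^2+\min_{P(\rho,c)=v}|c|^2 .
$$

Lemma 5.5 gives the first assertion.

Lemma 5.5 and $2\sigma\|T\|^2\le1$ imply $\|P\xi\|_{K_\sigma}^2\le2(|c|^2+\sigma|\rho|^2)$. Therefore
$$\mathcal E_\sigma(u+P\xi)-\mathcal E_\sigma(u)\le\mathcal M_u(\xi).$$

Let $u+v$ minimize $\mathcal E_\sigma$, and decompose $v=P\xi$ as in Lemma 5.5. Then $\sigma|\rho|^2\le2\sigma|v|^2+|c|^2$, and so
$$|c|^2+\sigma|\rho|^2\le2\kappa\|v\|_{K_\sigma}^2 .$$
For $s=1/(4\kappa)$, convexity of $V$ gives
$$\mathcal M_u(s\xi)\le s\big(\mathcal E_\sigma(u+v)-\mathcal E_\sigma(u)\big).$$
This proves (5.3). ∎

**Remark 5.6.** The constraints enter $\hat A$ and (5.2) exactly, and only the elastic energy is approximated. This is why no stability property of $J$ is needed. Exact treatment of the contact unknowns is the idea of the filter in [1]. The additional property (5.1) lets each interface be processed on its own.

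## 6. Computational cost

**Theorem 6.1 (cost of the contact problem).** Under Assumptions 2.1–2.3, with the data bounds and cost model of Section 2.3, a randomized algorithm computes an $\varepsilon$-solution of (2.1) in

$$
\tilde O\big(n+N^{11/6}\big)
$$

operations. It takes $\tilde O(\sqrt N)$ global Newton steps, each of order $6N$.

**Theorem 6.2 (cost of the Newton systems).** For $\theta\ge1$ the following are equivalent.

1. For each fixed $\beta$, under Assumptions 2.1–2.3, every system $(K+J^\top DJ)u=b$ can be solved to error $\varepsilon$ in $\tilde O(n+N^\theta)$ operations. Here $D\ge0$ is diagonal, $|b|\le R$, and the $E_k$ and the eigenvalues of the matrix lie in $[R^{-1},R]$.
2. Three-dimensional lattice systems can be solved in $\tilde O(L^\theta)$ operations.

Both statements hold for $\theta=5/3$.

We use the following result of [7, Theorem 1.2]. Consider
$$\min\{q^\top x:\ Gx=b,\ l\le x\le r\}$$
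with $m$ variables and $G$ of full row rank. Form the hypergraph whose vertices are the rows and whose edges are the supports of the columns. Suppose its subgraphs on $s$ vertices have balanced separators of size $O(s^\alpha)$, computable in nearly linear time. Suppose also that some feasible point has distance at least $r_0$ from all bounds. Then a feasible point with objective error $\varepsilon|q||r-l|$ is found, with high probability, in
$$\tilde O\Big((m+m^{1/2+2\alpha})\log\frac{|r-l|}{r_0\varepsilon}\Big)$$
operations.

**Lemma 6.3 (lattice programs).** Lattice programs can be solved in $\tilde O(L^{3/2})$ operations for $d=2$ and $\tilde O(L^{11/6})$ operations for $d=3$. The objective may also contain squares of variables with polynomially bounded nonnegative weights.

*Proof.* Squares are removed by a folding construction like that of [21]. For a variable $t_0$ with $|t_0|\le R$, put $a_j=2^{-j}R$. Introduce $t_1,\dots,t_s$ with
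$$|t_j|\le a_j,\qquad t_j+a_j\ge|t_{j-1}| .$$
Then $t_{j-1}^2\le t_j^2+2a_jt_j+a_j^2$, with equality for the admissible choice $t_j=|t_{j-1}|-a_j$. The affine function $\sum_j(2a_jt_j+a_j^2)$ is therefore always at least $t_0^2-a_s^2$, and it is at most $t_0^2$ for that choice. Logarithmically many folds suffice. Small violations of the inequalities are amplified at most polynomially.

Next apply Lemma 4.3. Add to each averaging equation a slack variable in $[-r_0,r_0]$, and widen each interval by $r_0$, with $r_0$ polynomially small. This gives full row rank and the required interior point.

The hypergraph has bounded density and edges of bounded diameter in $\mathbb R^d$. By [22], its subgraphs have separators with $\alpha=1-1/d$, found in randomized linear time. The quoted theorem applies. Repeating it and keeping the best feasible output makes the failure probability as small as required. ∎

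**Lemma 6.4 (one interface).** Let $W_e$ be the matrix with $J_eTc=W_ec_e$.

1. For polynomially bounded $b$, $s$, and $1/\sigma'$, the function
$$b^\top c_e+|c_e|^2+|(W_ec_e+s)_-|^2/(2\sigma')$$
can be minimized to a polynomially small error in $\tilde O(h^{-3})$ operations.
2. For every diagonal $D_e\ge0$, the matrix $I+W_e^\top D_eW_e$ can be factored in $\tilde O(h^{-3})$ operations.

*Proof.* Coefficients with zero columns in $W_e$ decouple and are treated explicitly. Assign each node $x\in\Gamma_e$ to the site $\lfloor\pi_e(x)/h\rfloor\in\mathbb Z^2$. Assign each row to the site of one of its nodes.

For each remaining coefficient of level $j$, choose a node of $\Gamma_e$ in the support of its function. All rows that involve this coefficient lie in a square of side $C2^j$ about the site of that node.

By the covering condition in Assumption 2.2, any region of diameter $C2^j$ meets only boundedly many squares of level $j$. For the same reason, each site carries boundedly many rows. All squares lie within one square of side $C/h$.

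For part 1, place a copy of each coefficient at every site of its square, and require neighboring copies to agree. For each row $i$, introduce a variable $t_i\ge-(W_ec_e+s)_i$ with cost $t_i^2/(2\sigma')$. The minimizer is polynomially bounded by strong convexity. We obtain a planar lattice program with squares in its objective, $O(h^{-2})$ sites, and density $O(\ell)$. Lemma 6.3 solves it in $\tilde O(h^{-3})$ operations. Errors in the copy equations accumulate by at most a factor $C/h$.

For part 2, apply nested dissection [23] to the enclosing square. The front of a subsquare of side $t$ consists of coefficients whose squares meet its boundary or its midlines. There are at most $\sum_jC(1+t2^{-j})=O(t+\ell)$ of these. Summing $(t+\ell)^3$ over the dyadic subsquares gives $\tilde O(h^{-3})$. ∎

Thus optimizing over one interface costs, up to logarithms, as much as visiting the mesh of one body.

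**Lemma 6.5 (global systems).** A positive definite matrix with the sparsity of (3.4) can be factored in $\tilde O(N^{5/3})$ operations. All Newton systems in one run of Algorithm 3.1 can be solved in $\tilde O(N^{11/6})$ operations.

*Proof. Factorization.* Represent each body by one of its points. These points have bounded density, and coupled points lie within a fixed distance $C_3$. Take randomly shifted nested cubic grids with sides $2^j$, from $1$ up to a large multiple of $N^2$.

A point lies within $C_3$ of a plane of grid $j$ with probability $O(2^{-j})$. By Markov's inequality, with probability at least $1/2$ there are $O(N2^{-j}\log(2N))$ such points for every $j$. In particular, there are none on the last grid. We repeat the shift until this holds.

Process the cubes from small to large. In each cube, eliminate the remaining points farther than $C_3$ from its boundary. The front of a cube of level $j\ge1$ consists of its points near the planes of grid $j-1$. The front sizes $s$ on level $j$ therefore satisfy $s\le C4^j$ and $\sum s=\tilde O(N2^{-j})$. Over all fronts this gives

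$$
\max s=\tilde O(N^{2/3}),\qquad \sum s^{3/2}=\tilde O(N),\qquad \sum s^2=\tilde O(N^{4/3}).
$$

The factorization costs $O(\sum s^{5/2})=\tilde O(N^{5/3})$.

By blocking, applying a matrix of order $s$ to $\nu$ vectors costs $O(s^2\sqrt\nu+s^{3/2}\nu)$. A solve with $\nu=\tilde O(N^{2/3})$ right-hand sides therefore costs

$$
\tilde O(N^{4/3}\sqrt\nu+N\nu)=\tilde O(N^{4/3}\sqrt\nu). \tag{6.1}
$$

*Updates.* Fix a power of two $i_0$ comparable to $N^{1/3}$. Factor $S$ initially and after each step divisible by $i_0$. These $\tilde O(N^{1/6})$ factorizations cost $\tilde O(N^{11/6})$ in total.

By (3.5), only $\tilde O(N^{2/3})$ refreshes occur between two factorizations. Write $S=S_0+U\Delta U^\top$, where $S_0$ is the factored matrix, $U$ selects the affected coordinates, and $\Delta$ is sparse. With $G=U^\top S_0^{-1}U$,

$$
S^{-1}=S_0^{-1}-S_0^{-1}U(I+\Delta G)^{-1}\Delta U^\top S_0^{-1}.
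$$

We store $G$ and $(I+\Delta G)^{-1}$. One solve with $S$ then costs $\tilde O(N^{4/3})$.

A step with $\nu_i$ refreshes adds $O(\nu_i)$ rows and columns to $G$, at the cost (6.1). It changes $O(\nu_i)$ rows and columns of $I+\Delta G$, after padding with the identity. Updating the inverse by the Woodbury formula also costs $\tilde O(N^{4/3}\sqrt{\nu_i})$. Summing over the steps with (3.10) gives $\tilde O(N^{11/6})$. ∎

*Proof of Theorem 6.1.* The norm of $T$ is polynomially bounded. Choose a polynomially small $\sigma\le\varepsilon/R^2$ with $2\sigma\|T\|^2\le1$. Then $\min\mathcal E_\sigma\le\mathcal E(u^\star)+\varepsilon/2$.

If $u$ minimizes $\mathcal E_\sigma$ to within $\varepsilon/2$, then $\mathcal E(u)\le\mathcal E(u^\star)+\varepsilon$, and

$$
|(Ju+g)_-|^2\le2\sigma'\Big(\mathcal E(u^\star)+\varepsilon+\frac{|f|^2}{2\sigma}\Big).
$$

For a polynomially small $\sigma'$, such a vector is an $\varepsilon$-solution.

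Start from $u=0$ and take filtering steps with $\varepsilon'=\varepsilon/(16\kappa)$. By (5.3), $O(\kappa\log\Lambda)=\tilde O(1)$ steps suffice. By (5.3) and strong convexity, all iterates are polynomially bounded.

It remains to minimize (5.2). The coefficients $c_0$ do not occur in $V$ and are found explicitly. Divide the linear and quadratic terms in the rigid motion of each body equally among its interfaces. By (5.1), minimizing over each $c_e$ then leaves, up to a constant, a sum $\sum_e\Phi_e(B_e\rho)$.

Each $\Phi_e$ is convex, being a partial minimum of a convex function. Strong convexity of (5.2) gives a polynomial bound $R_0$ on its minimizer, and $\Phi_e$ is polynomially bounded on the ball of that radius. We have reached problem (3.1).

Theorem 3.2 calls for $\tilde O(N)$ evaluations. By Lemma 6.4 they cost $\tilde O(Nh^{-3})=\tilde O(n)$. By Lemma 6.5 the Newton systems cost $\tilde O(N^{11/6})$, which also covers the remaining $\tilde O(N)$ work per step. One further call per interface recovers $c_e$. Applying $K$, $J$, $P$, and their transposes costs $\tilde O(n)$. ∎

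*Proof of Theorem 6.2.* Assume statement 2. By (5.1) and Lemma 6.4, all coefficients $c$ can be eliminated from $\hat A$ in $\tilde O(n)$ operations. The Schur complement $S$ has the sparsity of (3.4), so it is a lattice matrix with at most $N$ sites and bounded density.

We have $S\preceq Z^\top AZ$. Moreover, $\xi^\top\hat A\xi$ dominates both $|c|^2$ and $\|P\xi\|_A^2$, while $|\rho|\le|P\xi|+\|T\||c|$. Hence $S$ and $S^{-1}$ are polynomially bounded, and $M$ can be applied to a polynomially small error in $\tilde O(n+N^\theta)$ operations. By Theorem 5.4, the iteration $u\leftarrow u+M(b-Au)$ contracts the error in the $A$-norm by $1-1/\kappa$. This gives statement 1. Factoring $S$ by Lemma 6.5 gives it unconditionally for $\theta=5/3$.

Conversely, assume statement 1. Given a lattice system, apply Lemma 4.3(3), and build the assembly of Lemma 4.4 with a stop $l_i=r_i$ for each pinned variable. Take $D=I$. The displacement in Lemma 4.4(1) satisfies $Ku=0$ and $Ju+g=0$, so it solves $Au=-J^\top g$.

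Now apply Lemma 4.4(2) to an arbitrary displacement $v$, with all pinned values set to zero. The residual of $X(v)$ in the homogeneous pinned system is at most $C\|v\|_A$. By the bound on the left inverse, $|X(v)|$ and then $|v|$ are at most a polynomially bounded multiple of $\|v\|_A$. Thus $A$ and $A^{-1}$ are polynomially bounded. Statement 1 computes $u$, and $X(u)$ contains the solution of the lattice system to the required accuracy. ∎

**Remark 6.6.** The preconditioner $M$ does not require fast matrix multiplication. With classical arithmetic its setup costs $\tilde O(n+N^2)$, because $\sum s^3=\tilde O(N^2)$ in Lemma 6.5. For comparison, consider a cubic packing of bodies and a direct filter on all contact unknowns. A planar cut meets about $N^{2/3}/h$ of these unknowns, so the usual nested dissection count is of order $N^2h^{-3}\approx nN$.

## 7. Conclusions

For linearized frictionless contact between well-shaped bodies with separated, surface-like interfaces, the mesh and the number of bodies contribute separately to the cost. The mesh contributes a nearly linear term, even with floating bodies, large jumps in stiffness between bodies, and unstable contact discretizations. The bodies contribute a term $N^{11/6}$. Any smaller exponent would also apply to all three-dimensional lattice programs, so a solver that scales in both $n$ and $N$ would be a major advance in linear programming.

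These are complexity results. The optimization algorithm uses exact arithmetic and fast matrix multiplication, has large logarithmic factors, and has not been implemented. The lower bound is a reduction, not an unconditional bound. For the Newton systems we have reductions in both directions. For the optimization problem we match the exponent of [7], but we do not show that every faster lattice solver would give a faster contact solver. Friction, buckling, bound constraints throughout the volume, and graded meshes are not covered.

## References

[1] S. Petrides, T. Hartland, T. Kolev, C. S. Lee, M. Puso, J. Solberg, E. B. Chin, J. Wang, and C. Petra, *Algebraic multigrid with filtering: an efficient preconditioner for interior point methods in large-scale contact mechanics optimization*, arXiv:2505.18576, 2025.

[2] J. Schöberl, *Efficient contact solvers based on domain decomposition techniques*, Comput. Math. Appl., 42 (2001).

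[3] C. Gräser and R. Kornhuber, *Multigrid methods for obstacle problems*, J. Comput. Math., 27 (2009).

[4] Z. Dostál, T. Kozubek, M. Sadowská, and V. Vondrák, *Scalable Algorithms for Contact Problems*, Springer, 2016.

[5] L. Chen, R. Peng, and D. Wang, *2-norm flow diffusion in near-linear time*, FOCS, 2021.

[6] A. Vladu, *Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices*, arXiv:2504.20619, 2025.

[7] S. Dong, G. Goranci, L. Li, S. Sachdeva, and G. Ye, *Fast algorithms for separable linear programs*, SODA, 2024; arXiv:2310.16351.

[8] J. H. Bramble, J. E. Pasciak, and J. Xu, *Parallel multilevel preconditioners*, Math. Comp., 55 (1990).

[9] J. Xu, *The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids*, Computing, 56 (1996).

[10] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.

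[11] S. Bubeck and R. Eldan, *The entropic barrier: a simple and optimal universal self-concordant barrier*, COLT, 2015.

[12] M. B. Cohen, Y. T. Lee, and Z. Song, *Solving linear programs in the current matrix multiplication time*, J. ACM, 68 (2021).

[13] Y. T. Lee, Z. Song, and Q. Zhang, *Solving empirical risk minimization in the current matrix multiplication time*, COLT, 2019.

[14] Y. T. Lee and S. Vempala, *Tutorial on the robust interior point method*, arXiv:2108.04734, 2021.

[15] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, NeurIPS, 2022.

[16] R. Kyng and P. Zhang, *Hardness results for structured linear systems*, FOCS, 2017.

[17] M. Ding, R. Kyng, and P. Zhang, *Two-commodity flow is equivalent to linear programming under nearly-linear time reductions*, ICALP, 2022.

[18] D. Coppersmith and S. Winograd, *Matrix multiplication via arithmetic progressions*, J. Symbolic Comput., 9 (1990).

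[19] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007).

[20] A. N. Kolmogorov and Ya. M. Barzdin, *On the realization of networks in three-dimensional space*, Problemy Kibernetiki, 19 (1967).

[21] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001).

[22] G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis, *Separators for sphere-packings and nearest neighbor graphs*, J. ACM, 44 (1997).

[23] R. J. Lipton, D. J. Rose, and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979).
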